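\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\sepf}{\operatorname{sep}_{\mathrm f}}
\newcommand{\sepv}{\operatorname{sep}_{\mathrm v}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\title{On the Identification Horizon of Dynamic Programs\\ Closed under Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic program (DP) can be learned from short inputs only if those inputs single it out.
Lim and Yoshida relate consecutive lengths by setting an input to $+\infty$ or to $0$, and
observe that a DP need not be closed under these substitutions. We ask what closure is worth
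when it holds: through what length must two closed min-plus recurrences of size $n$ agree
before they agree forever? Closure at $+\infty$ does not help. Under closure at $0$, the
answer depends on whether one compares formal polynomials or the functions they compute.
Without constants it is $\Theta(n)$ for polynomials and $2^{\Theta(n\log n)}$ for functions.
With integer constants it is Ackermannian for polynomials, so an equivalence problem that is
undecidable for general min-plus automata becomes decidable. For functions it has no
computable bound, even with $18$ states and one variable per position.
\end{abstract}

\section{Introduction}\label{sec:intro}

A finite recurrence describes infinitely many optimization problems, one for each input
length. A learner sees only the first few. It can extrapolate reliably only if it has seen
enough of them to rule out every competing recurrence of the same size.

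\citet{lim2026} give a geometric language for this problem. The length-$T$ instance of a
min-plus DP is a tropical polynomial $f_T$, which may be read at two levels: as a
\emph{formal} polynomial, or as a \emph{function}, that is, a decision boundary with the
winning monomial recorded in each chamber. The second level is the quotient of the first by
convexity. Lengths are related by the substitutions $P_i\colon x_i\mapsto+\infty$ and
$Q_i\colon x_i\mapsto0$, which take a face and a shadow of the Newton polyhedron. They show
that neither is injective, and that neither need carry $f_{T+1}$ to $f_T$.

Many familiar DPs are nevertheless closed under a substitution. Inserting a zero anywhere in
the input does not change the minimum subarray sum, the minimum subset sum, or the best sum of
at most $k$ items. Non-injectivity does not decide whether such programs can be identified,
since a single recurrence of bounded size has to produce every length. This suggests two
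questions: (1) Does closure bound the length at which a recurrence is identified?
(2) Does it matter at which of the two levels the recurrence is observed?

We call the required length the \emph{horizon}. It is the analogue for DPs of the length
complexity of \citet{chen2025}, who tie its computability to the decidability of equivalence.
At the formal level a recurrence is a min-plus automaton. Equivalence of these is undecidable
\citep{krob1994}, even with boundedly many states \citep{daviaud2017} or linear ambiguity
\citep{almagor2018}, though it is decidable under finite ambiguity \citep{hashiguchi2002}.
The closest positive result is that of \citet{bachmeier2015}, who separate distinct
subword-closed regular languages by words of linear length. In our terms this is the formal
level without constants. Invariance under inserting $+\infty$ appears in \citet{diehl2022},
and sequences of convex sets compatible under sections and projections appear in
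\citet{levin2023}. Neither work concerns the horizon of a recurrence.

We determine the growth of the horizon for each choice of level and closure, with and without
constants (Section~\ref{sec:horizon}). Under closure at $0$ and without constants, convexity
raises it from linear to $2^{\Theta(n\log n)}$ (Section~\ref{sec:convexity}). With constants,
formal comparison is equivalent to reachability in vector addition systems, while comparison
of functions encodes the halting problem (Section~\ref{sec:counters}). Finally,
Section~\ref{sec:open} shows that closure at $+\infty$ gives no advantage, and that without
closure at $0$ convexity alone causes undecidability.

\section{The horizon: two levels, four growth rates}\label{sec:horizon}

Each input position carries a block $x_t$ of $d$ variables. A \emph{family} is a sequence
$f=(f_T)_{T\ge0}$ of formal tropical polynomials
\[
  f_T(x_1,\dots,x_T)=\min_u\Bigl(c_f(u)+\sum_{t=1}^T\langle u_t,x_t\rangle\Bigr).
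\]
We read an exponent $u=u_1\cdots u_T$ as a \emph{word} with \emph{letters}
$u_t\in\Z_{\ge0}^d$. Absent words have $c_f(u)=+\infty$. The substitutions $P_i$ and $Q_i$ act
on the whole block $x_i$, and the remaining blocks are renumbered in order. A family is
\emph{$P$-closed} if $P_if_{T+1}=f_T$ for all $T$ and $i$, and \emph{$Q$-closed} if
$Q_if_{T+1}=f_T$ for all $T$ and $i$. Either identity may be read at either level. Formally
they say, for all words $u,v$,
\begin{equation}\label{eq:closed}
  P:\quad c_f(u0v)=c_f(uv),\qquad\qquad Q:\quad \min_a c_f(uav)=c_f(uv).
\end{equation}

A \emph{recurrence} has a finite set $V$ of states, a source $s$, a sink $z$, and finitely
many transitions $e\colon p\to q$ with costs $c_e\in\Z$. A transition either \emph{reads} a
letter $\alpha_e$ or is \emph{silent}, and the silent transitions form no cycle. A \emph{run}
is a walk from $s$ to $z$. The recurrence computes the family in which $c_f(u)$ is the least
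cost of a run reading $u$, and we use one symbol for both. Its \emph{size} is
\[
  n=d+|V|+\sum_e\bigl(1+\|\alpha_e\|_1+|c_e|\bigr),
\]
where silent transitions contribute no letter. Unrolling it gives a two-terminal DAG for $f_T$
with $O(n)$ edges per position. It is \emph{constant-free} if every cost is $0$. In that case
closure by itself forces a family to be a DP.

\begin{proposition}\label{prop:forces}
Suppose a family uses finitely many letters, has all its finite coefficients equal to $0$, and
is $Q$-closed at one of the two levels. Then it agrees at that level with a constant-free
recurrence.
\end{proposition}

This is a quick consequence of the Higman--Haines theorem (Appendix~\ref{app:basics}).

For two families with the same $d$, let $\sepf(f,g)$ be the least $T$ for which $f_T\ne g_T$
formally, and $\sepv(f,g)$ the least $T$ for which they differ as functions. The
\emph{horizon} of a class of recurrences, at either level, is the largest finite separation
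between two of its members of size at most $n$. In a $Q$-closed class each instance determines
all shorter ones, so the single instance at the horizon determines the whole family among
those of size at most $n$.

\begin{theorem}\label{thm:main}
With closure read at the level being compared, the horizon grows as follows.
\begin{center}\upshape
\begin{tabular}{@{}lcccc@{}}
\toprule
 & \multicolumn{2}{c}{constant-free} & \multicolumn{2}{c}{integer constants}\\
\cmidrule(lr){2-3}\cmidrule(l){4-5}
closure assumed & formal & function & formal & function\\
\midrule
none, or $P$ & $2^{\Theta(n)}$ & uncomputable & uncomputable & uncomputable\\
$Q$, or both & $\Theta(n)$ & $2^{\Theta(n\log n)}$ & Ackermannian & uncomputable\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

Here \emph{uncomputable} means bounded by no computable function. \emph{Ackermannian} means
bounded by no primitive recursive function, but bounded by $A(p(n))$, where $A$ is the
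Ackermann function and $p$ is primitive recursive. The first column and the right half of the
first row follow readily from known results. The other four entries are
Theorems~\ref{thm:convex}, \ref{thm:ackermann}, \ref{thm:halting} and~\ref{thm:hull}.

\section{The price of convexity}\label{sec:convexity}

Without constants, a formally $Q$-closed family is a language closed under deleting letters,
and the argument of \citet{bachmeier2015} gives $\sepf\le n$ whenever it is finite. The order
is sharp, because choosing at most $k$ items first differs from choosing any subset at length
$k+1$. For $k=2$, the two instances of length $3$ are the pair in Figure~1 of \citet{lim2026}.

At the function level a word need not be read by any run. It only has to be the average of
words that are, and this can remain true for a very long time before it fails.

\begin{theorem}\label{thm:convex}
For constant-free recurrences:
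\begin{itemize}
\item[(i)] \emph{Upper bound.} If $f$ and $g$ have size at most $n$, are $Q$-closed as
  functions, and differ as functions at some length, then $\sepv(f,g)\le n^{n+3}(n+1)!$.
\item[(ii)] \emph{Lower bound.} For every $k\ge2$ there are $f,g$ of size $O(k)$ with $d=5$,
  formally closed under both substitutions, such that $k^k<\sepv(f,g)<\infty$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:convexity}. A point of the Newton polytope is the expected
word of a random run. Repeating a pattern may force some probability to leave a strongly
connected component on every repetition, and a run can leave components only $n-1$ times. The
least probability that must leave is the value of a linear program, so it is either zero or at
least $2^{-O(n\log n)}$. In the example for (ii) it is of order $k^{-k}$.

\section{Constants as counters}\label{sec:counters}

With constants, differences between entries of the DP table can store unbounded numbers.
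Closure at $0$ limits what a recurrence can do with them. Any transition can be taken without
reading, so the table satisfies a fixed system of difference constraints at all times. The
slacks of these constraints behave like counters that cannot be tested for zero.

\begin{theorem}\label{thm:ackermann}
Formal equivalence of formally $Q$-closed recurrences is decidable and Ackermann-complete, and
their formal horizon is Ackermannian. For each fixed number of states the horizon has a
primitive recursive bound. The lower bounds hold with $d=1$ and closure under both
substitutions.
\end{theorem}

The upper bounds use only the inequality $c_f(uav)\ge c_f(uv)$. They therefore hold for all
min-plus automata that are monotone for the subword order, with no bound on ambiguity. The
main difficulty is that one letter can change a table entry by an unbounded amount. We raise
the entries in order of absolute height, and show that only a bounded part of the old table
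then has to be remembered (Lemma~\ref{lem:raise}).

Passing to functions destroys decidability.

\begin{theorem}\label{thm:halting}
From a two-counter machine one can construct recurrences $g,g'$ with $18$ states and $d=1$,
formally closed under both substitutions and differing in one silent transition, such that
$\sepv(g,g')<\infty$ if and only if the machine halts. Hence the function horizon of such
recurrences is uncomputable.
\end{theorem}

Both lower bounds use the recurrence of Figure~\ref{fig:monitor}, which takes a minimum over
independent checks in the manner of \citet{almagor2011}. Its dashed transition matters exactly
when the input drives a certain walk that keeps some coordinates positive throughout and ends
with all of them positive. At the formal level the steps of the walk are indexed by letters
and form a finite set. At the function level they are indexed by a real input and fill a
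curve, so a run can choose its own unit of measurement. The proofs are in
Appendices~\ref{app:ackermann} and~\ref{app:halting}.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=stealth,font=\small,
  v/.style={circle,draw,inner sep=0pt,minimum size=7mm}]
\node[v] (s) at (0,0) {$s$};
\node[v] (a) at (2.4,1.2) {$q_j$};
\node[v] (b) at (3.6,-1.1) {$q_{j'}$};
\node[v] (o) at (4.8,0) {$o$};
\node[v] (z) at (7.2,0) {$z$};
\draw[->] (s)--node[above left]{$\beta_j$}(a);
\draw[->] (s)--node[below left]{$\beta_{j'}$}(b);
\draw[->] (a)--(o); \draw[->] (o)--(z); \draw[->] (b)--(z);
\draw[->,dashed] (s)--(o);
\path[->] (a) edge[loop above] node{$\phi_j$} (a)
          (b) edge[loop below] node{$\phi_{j'}$} (b)
          (o) edge[loop above] node{$\theta$} (o);
\end{tikzpicture}
\caption{The monitor of Definition~\ref{def:monitor}, with $j\in J$ and $j'\notin J$. Straight
transitions are silent, and unlabeled ones cost $0$. The dashed transition belongs to $g'$
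only. The $0$-loops at $s$ and $z$ are omitted.}
\label{fig:monitor}
\end{figure}

\section{The horizon without closure at zero}\label{sec:open}

The two substitutions play very different roles. Closure under $P$ can be imposed on any
recurrence by adding one variable per position, and doing so changes no separation
(Lemma~\ref{lem:mask}). Closure under $Q$ is essential for the bound of
Theorem~\ref{thm:convex}(i).

\begin{theorem}\label{thm:hull}
It is undecidable whether two constant-free recurrences compute the same function at every
length, even if both are formally $P$-closed. Equivalently, it is undecidable whether two
regular languages of vectors have the same convex hull at every length.
\end{theorem}

Appendix~\ref{app:open} proves this and completes the first row of Theorem~\ref{thm:main}. The
reduction starts from the threshold problem for probabilistic automata, which
\citet{heerdt2018} also use for a different convex notion of equivalence.

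\section{Conclusion}\label{sec:conclusion}

Invariance under inserting zeros shortens the horizon in three of the four columns of
Theorem~\ref{thm:main}, and invariance under inserting $+\infty$ shortens it in none. For
closed programs, the quotient from polynomials to functions turns a linear horizon into an
exponential one, and a computable horizon into an uncomputable one. In the worst case, a
learner shown every monomial and its coefficient can therefore stop at far shorter lengths
than one shown only optimal values.

These are statements about exact identification, and they do not bound the length needed to
learn approximately. We also leave open the growth of the constant-free function horizon for
$d=1$, and the least number of states for which Theorem~\ref{thm:halting} holds.

\clearpage
\appendix

\section{Padding and skipping}\label{app:basics}

\begin{definition}\label{def:padded}
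A \emph{$0$-loop} is a loop of cost $0$ that reads the letter $0$. A recurrence is
\emph{padded} if (a) every state has a $0$-loop and no other transition reads $0$;
(b) every loop has nonnegative cost; and (c) every reading transition that is not a loop has a
silent twin with the same endpoints and cost.
\end{definition}

\begin{lemma}\label{lem:padded}
Condition (a) implies formal $P$-closure. A padded recurrence is formally closed under both
substitutions.
\end{lemma}
\begin{proof}
By (a), inserting or deleting a $0$-loop in a run shows that $c_f(u0v)=c_f(uv)$. In a run
reading $uav$, delete the transition reading $a$ if it is a loop, and otherwise replace it by
its twin. This gives $c_f(uv)\le c_f(uav)$. Together these are~\eqref{eq:closed}.
\end{proof}

\begin{definition}
A \emph{skipping walk} is a walk in which some uses of reading transitions are marked as
skipped. Its word consists of the letters that are not skipped, and its cost counts every
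transition. A \emph{skipping run} is a skipping walk from $s$ to $z$.
\end{definition}

\begin{lemma}\label{lem:skip}
Suppose a skipping run of $f$ has word $u$ and cost $c$. If $f$ is formally $Q$-closed, then
$c\ge c_f(u)$. If $f$ is $Q$-closed as functions, then $c+\langle u,x\rangle\ge f_{|u|}(x)$
for all $x$.
\end{lemma}
\begin{proof}
Erasing the marks gives a run whose word $u'$ contains $u$ as a subword. In the first case
$c\ge c_f(u')\ge c_f(u)$. In the second, form $x'$ by inserting zero blocks into $x$ at the
skipped positions. Then
$c+\langle u,x\rangle=c+\langle u',x'\rangle\ge f_{|u'|}(x')=f_{|u|}(x)$.
\end{proof}

For a family $f$ whose finite coefficients are all $0$, let $\mathcal N(f_T)\subseteq\R^{dT}$
be the convex hull of its words of length $T$. Since
$f_T(x)=\min_{u\in\mathcal N(f_T)}\langle u,x\rangle$, the function and the polytope determine
each other. Put
\[
  C_f=\{\text{words } u : u\in\mathcal N(f_{|u|})\}.
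\]
If $f$ is $Q$-closed as functions, deleting any block projects $\mathcal N(f_{T+1})$ onto
$\mathcal N(f_T)$, so $C_f$ is closed under deleting letters.

\begin{proof}[Proof of Proposition~\ref{prop:forces}]
A language over a finite alphabet that is closed under deleting letters is regular
\citep{higman1952,haines1969}, and so is the set of words of a constant-free recurrence. At
the formal level, apply this to the words of $f$. At the function level, apply it to $C_f$.
Its letters are lattice points of a fixed box, and its words of length $T$ have convex hull
$\mathcal N(f_T)$.
\end{proof}

\section{Closed recurrences without constants}\label{app:convexity}

\subsection{The formal level}

We recall the argument of \citet[Lemmas~9 and~11]{bachmeier2015}. Let $f,g$ be constant-free
and formally $Q$-closed, and let $u$ be a shortest word of $f$ that is not a word of $g$. Let
$R_t$ be the set of states of $g$ reached from $s$ by skipping walks with word
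$u_1\cdots u_t$. Then $R_t\subseteq R_{t-1}$, and $R_t$ is determined by $R_{t-1}$ and $u_t$.
By Lemma~\ref{lem:skip}, $z\notin R_{|u|}$. If $R_t=R_{t-1}$, deleting $u_t$ would give a
shorter word of $f$ that is not a word of $g$. Hence $|u|\le n$.

For the lower bound, pad a path of $k$ transitions reading the letter $1$, and compare it with
a padded single loop reading $1$. Both have size $O(k)$, and they first differ at length $k+1$.

\subsection{Proof of Theorem~\ref{thm:convex}(i)}

By Lemma~\ref{lem:skip}, the word of every skipping run of $g$ lies in $C_g$. Thus $u\in C_g$
if and only if $u$ is the expected word of a \emph{random skipping run}, meaning a finitely
supported distribution on skipping runs whose words have length $|u|$. The same holds for $f$.

\emph{A pumpable witness.} After exchanging $f$ and $g$ if necessary, some run of $f$ has word
$u\notin C_g$. Let $K_0,\dots,K_r$ be the strongly connected components that it visits. Let
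$a_j$ be the word of its transition from $K_{j-1}$ to $K_j$, which is one letter or empty. Let
$b_j$ list the letters of the reading transitions inside $K_j$, once for each transition.
Following a standard device for subword-closed languages \citep[see][]{zetzsche2016}, put
\[
  u^{(m)}=b_0^m\,a_1\,b_1^m\cdots a_r\,b_r^m\qquad(m\ge1).
\]
Each $u^{(m)}$ is the word of a skipping run of $f$, so it lies in $C_f$. For $m\ge|u|$ it
contains $u$ as a subword, so it does not lie in $C_g$. Each transition of $f$ contributes at
most once to $u^{(1)}$, which therefore has length at most $n$ and at most $n$ nonzero
coordinates.

Put $D=(n+1)!\,n^{n+1}$ and $m_0=nD$. We show that $u^{(m_0)}\notin C_g$, which gives
$\sepv(f,g)\le nm_0=n^{n+3}(n+1)!$. Suppose instead that $u^{(m_0)}$ is the expected word of a
random skipping run of $g$.

\emph{A small leak.} Given a nonempty interval of positions, the corresponding \emph{portion}
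of a skipping run extends from the transition reading the first position through the
transition reading the last. Say that the run \emph{leaks} on the interval if this portion is
not contained in one strongly connected component of $g$. No run leaks on an empty interval.

Disjoint intervals have disjoint portions, and a walk changes component at most $n-1$ times.
So each run leaks on at most $n-1$ of the copies of $b_0,\dots,b_r$. By averaging, there is an
$i\le m_0$ such that the probability of leaking on the $i$th copy of some $b_j$ is at most
$(n-1)/m_0<1/D$. Skip all the other copies. We obtain a random skipping run with expected word
$u^{(1)}$ that leaks on some $b_j$ with probability less than $1/D$.

\emph{No leak.} Among distributions on the support of this random run that have expected word
$u^{(1)}$, minimize the probability of leaking on some $b_j$. This is a linear program with
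value less than $1/D$. Letters are nonnegative, so every word in the support vanishes wherever
$u^{(1)}$ does. Counting the equation for total mass, there are thus at most $n+1$ nontrivial
equations. Their coefficients are integers in $[0,n]$ and their right sides are integers.
Every square submatrix has determinant at most $D$ in absolute value. By Cramer's rule, every
nonzero entry of an optimal basic solution is at least $1/D$. Such a solution therefore puts
no mass on a run that leaks.

\emph{Pumping.} In each run of that solution, traverse the portion for each $b_j$ a total of
$m$ times. Between traversals, return to its starting state inside the component, skipping
every letter on the way. The resulting random skipping run has expected word $u^{(m)}$. Thus
$u^{(m)}\in C_g$ for every $m$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:convex}(ii)}

Put $a=(1,1,1,1,0)$ and $b=(0,0,0,0,1)$. The recurrence $g$ has states $s,o,z$ and a
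\emph{ladder} of states $(j,\sigma)$, for $0\le j\le k$ and $\sigma\in\{0,1\}$. It has silent
transitions $s\to(0,1)$, $s\to o$, $(k,0)\to z$ and $(k,1)\to z$, and the following reading
transitions.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
transition & letter\\
\midrule
$(j-1,\sigma)\to(j,\sigma')$ & $(2,\,0,\,2-2\sigma,\,2-2\sigma',\,0)$\\
first loop at $o$ & $(0,2,0,0,0)$\\
second loop at $o$ & $(0,2,2k,2,0)$\\
loop at $(k,0)$ & $2b$\\
$o\to z$ & $2b$\\
\bottomrule
\end{tabular}
\end{center}
Pad it by adding $0$-loops and silent twins. Its size is $O(k)$. We claim that
\begin{equation}\label{eq:ladder}
  a^kb^m\in C_g\iff m\le k^k .
\end{equation}

\emph{Necessity.} Take a random run with expected word $a^kb^m$. The first two coordinates of
any letter of $g$ sum to at most $2$, and those of $a$ sum to $2$. So at each of the first $k$
positions, the run reads along the ladder or uses one of the two listed loops at $o$. No run
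visits both the ladder and $o$, and the first coordinate shows that each kind of run has
probability $1/2$. A ladder run must enter level $j$ at position $j$.

Let $\mu_j$ be the conditional probability that a ladder run visits $(j,1)$, so $\mu_0=1$. Let
$\eta_j$ be the conditional probability that a run through $o$ uses the second loop at
position $j$. The third and fourth coordinates at position $j$ give
\[
  (1-\mu_{j-1})+k\eta_j=1,\qquad (1-\mu_j)+\eta_j=1 .
\]
Hence $\mu_j=\eta_j=k^{-j}$. Now sum the fifth coordinate over the last $m$ positions. A run
through $(k,0)$ contributes at most $2m$, a run through $(k,1)$ contributes $0$, and a run
through $o$ contributes at most $2$. Therefore $m\le(1-k^{-k})m+1$, that is, $m\le k^k$.

\emph{Sufficiency.} It is enough to treat $m=k^k$. With probability $1/2$, climb the ladder,
visiting $(j,1)$ independently with probability $k^{-j}$. Then read $2b$ at every remaining
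position if the run is at $(k,0)$, and read $0$ otherwise. With probability $1/2$, go to $o$
and use the second loop at position $j\le k$ with probability $k^{-j}$, and the first loop
otherwise. Then read $2b$ at one uniformly random remaining position and $0$ at the others.
The first $k$ positions have mean $a$ by the equations above. Each later position has mean
$(1-k^{-k}+1/m)b=b$. This proves~\eqref{eq:ladder}.

Let $h$ be a padded path of $k$ transitions reading $a$, ending in a loop reading $b$. Let $f$
place $g$ and $h$ in parallel, joined by silent transitions to a new source and sink with
$0$-loops. Then $f$ is padded and has size $O(k)$. A word of $h$ of length $T\le k^k$ arises
from $a^kb^{k^k}$ by deleting letters and inserting zeros. Both operations preserve $C_g$, so
$f_T=g_T$ as functions. By~\eqref{eq:ladder}, the word $a^kb^{k^k+1}$ of $f$ is not in $C_g$.
Lemma~\ref{lem:padded} gives the closure. \qed

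\section{Formal comparison and vector addition systems}\label{app:ackermann}

A \emph{vector addition system with states} (VASS) has a finite control and finitely many
counters in $\Z_{\ge0}$. Each step adds a fixed integer vector, and is allowed only if the
counters stay nonnegative. The \emph{dimension} is the number of counters. A \emph{VAS} is a
VASS with one control state.

\begin{theorem}[\citealp{leroux2019,czerwinski2021,leroux2021}]\label{thm:vass}
Reachability of one given configuration from another is Ackermann-complete, for VASS and for
VAS. In particular it is not primitive recursive. If the target is reachable in an instance of
size $N$, then it is reachable in at most $A(p(N))$ steps, for a fixed primitive recursive $p$.
In each fixed dimension, a primitive recursive number of steps suffices.
\end{theorem}

The upper bounds are those of \citet[Section~5]{leroux2019}.

\subsection{The upper bounds in Theorem~\ref{thm:ackermann}}

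Let $f,g$ be formally $Q$-closed and of size at most $n$. If $f_0\ne g_0$, they separate at
length $0$. If $f_0=g_0=+\infty$, all coefficients of both are $+\infty$. So assume that
$f_0=g_0$ is finite, and delete all states that lie on no run.

Skipping every letter in Lemma~\ref{lem:skip} shows that the least cost of a run of $f$ is
$f_0$. In particular there is no negative cycle. Let $\Delta(q)$ be the least cost of a walk
from $s$ to $q$, and replace the cost of each $e\colon p\to q$ by $c_e+\Delta(p)-\Delta(q)$.
This subtracts $f_0$ from the cost of every run. Do the same for $g$. Closure and separation
are unchanged. All costs now lie in $[0,C]$ with $C=3n$, and every state is reached from the
source at cost $0$.

By symmetry it suffices to look for a word with $c_f(u)<c_g(u)$. Let $V$ be the set of states
of $g$. Call $\psi\in\Z_{\ge0}^V$ a \emph{potential} if
\begin{equation}\label{eq:potential}
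  \psi(q)\le\psi(p)+c_e\quad\text{for every transition } e\colon p\to q \text{ of } g.
\end{equation}
Constant nonnegative integer vectors are potentials, and potentials are closed under
coordinatewise $\min$ and $\max$. For potentials $\psi,\psi'$, write
$\psi\xrightarrow{a}\psi'$ if $\psi\le\psi'$ and
\begin{equation}\label{eq:step}
  \psi'(q)\le\psi(p)+c_e\quad\text{for every transition } e\colon p\to q \text{ reading } a.
\end{equation}

\begin{lemma}\label{lem:certificate}
Let $u$ have length $T$ and let $L\ge0$ be an integer. Then $c_g(u)\ge L$ if and only if there
are potentials $0=\psi_0\xrightarrow{u_1}\cdots\xrightarrow{u_T}\psi_T$ with $\psi_T(z)\ge L$.
\end{lemma}
\begin{proof}
Given the potentials, sum \eqref{eq:potential} over the silent transitions and \eqref{eq:step}
over the reading transitions of any run reading $u$. Its cost is at least $\psi_T(z)$.

Conversely, let $\psi_t(q)$ be the minimum of $L$ and the least cost of a skipping walk from
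$s$ to $q$ with word $u_1\cdots u_t$. Then $\psi_0=0$, and skipping the last letter gives
$\psi_{t-1}\le\psi_t$. Extending a walk by one transition gives \eqref{eq:potential} and
\eqref{eq:step}, and truncation at $L$ preserves them because $c_e\ge0$. Finally
$\psi_T(z)=L$ by Lemma~\ref{lem:skip}.
\end{proof}

\begin{lemma}\label{lem:raise}
We have $\psi\xrightarrow{a}\psi'$ if and only if $\psi'$ is reached from $\psi$ through
potentials by a sequence of \emph{raises} $\sigma\mapsto\sigma+\mathbf 1_S$, $S\subseteq V$,
each of which satisfies the following guard: for every $e\colon p\to q$ reading $a$ with
$q\in S$,
\begin{equation}\label{eq:guard}
  \sigma(p)-\psi(p)\le C\qquad\text{and}\qquad \sigma(q)+1\le\psi(p)+c_e .
\end{equation}
\end{lemma}
\begin{proof}
Suppose such raises are given. If $q$ is never raised, \eqref{eq:step} follows from
\eqref{eq:potential} for $\psi$. Otherwise it follows from the guard at the last raise of $q$.

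Conversely, suppose $\psi\xrightarrow{a}\psi'$. The vectors
$\sigma_h=\max(\psi,\min(\psi',h))$, for $h=0,1,\dots$, are potentials. They start at $\psi$
and eventually equal $\psi'$. Moreover $\sigma_{h+1}=\sigma_h+\mathbf 1_S$ with
$S=\{q:\psi(q)\le h<\psi'(q)\}$. If $e\colon p\to q$ reads $a$ and $q\in S$, then
\[
  \sigma_h(q)+1=h+1\le\psi'(q)\le\psi(p)+c_e .
\]
It follows that $\sigma_h(p)-\psi(p)\le\max(0,h-\psi(p))\le c_e\le C$.
\end{proof}

We now build a VASS that guesses a run of $f$ one transition at a time. After each transition
that reads a letter $a$, it performs a \emph{round} of guarded raises for $a$. Write $\sigma$
for the current potential, initially $0$, and $\psi$ for its value at the start of the round.

\begin{itemize}
\item \emph{Counters.} For each ordered pair $(p,q)$ joined by a transition of $g$, let
  $c_{pq}$ be the least cost of such a transition, and keep the counter
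  $y_{pq}=\sigma(p)+c_{pq}-\sigma(q)$. These counters are nonnegative exactly when $\sigma$ is
  a potential. Two more counters hold $\sigma(z)$ and the cost so far of the run of $f$.
\item \emph{Control.} Store the state of $f$, the current letter, and the numbers
  $r(p)=\min(\sigma(p)-\psi(p),\,C+1)$. These numbers are reset to $0$ when a round starts.
\item \emph{Raises.} Raising $S$ adds a fixed vector to the counters. The guard
  \eqref{eq:guard} reads $r(p)\le C$ and $y_{pq}\ge r(p)+1+c_{pq}-c_e$. The first condition
  concerns only the control. The second is checked by subtracting the right side, if it is
  positive, and adding it back.
\item \emph{Acceptance.} Between rounds, when $f$ is at its sink, the VASS may subtract $1$
  from the counter for $\sigma(z)$ and enter a final state. There it may decrement any counter
  other than the cost counter, or decrement the cost counter and the counter for $\sigma(z)$
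  together. All counters can reach $0$ exactly when $\sigma(z)$ exceeded the cost.
\end{itemize}

By Lemmas~\ref{lem:certificate} and~\ref{lem:raise}, the final state is reachable with zero
counters if and only if some word has $c_f(u)<c_g(u)$. A successful execution yields such a
word, no longer than the execution. The VASS has dimension at most $|V|^2+2$ and can be built
in time $2^{O(n\log n)}$. Theorem~\ref{thm:vass} gives all the upper bounds. \qed

\subsection{Monitors}

\begin{definition}\label{def:monitor}
Let $\theta,\phi_1,\dots,\phi_k$ be univariate tropical polynomials with nonnegative integer
coefficients and constant term $0$. Let $\beta\in\Z^k$ and $J\subseteq\{1,\dots,k\}$. The
\emph{monitor} $g$ has states $s,o,z,q_1,\dots,q_k$. The loops at $o$ are the monomials of
$\theta$, the loops at $q_j$ are the monomials of $\phi_j$, and $s$ and $z$ have only
$0$-loops. The silent transitions are $s\to q_j$ at cost $\beta_j$ and, at cost $0$,
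$q_j\to o$ for $j\in J$, $q_j\to z$ for $j\notin J$, and $o\to z$. The recurrence $g'$ adds a
silent transition $s\to o$ of cost $0$.

A sequence of steps $v_1,\dots,v_T\in\R^k$ is \emph{winning} if the points
$X(t)=\beta+v_1+\dots+v_t$, for $0\le t\le T$, satisfy $X_j(t)>0$ whenever $j\in J$ or $t=T$.
\end{definition}

Both $g$ and $g'$ are padded.

\begin{lemma}\label{lem:monitor}
(i) $g_T(x)\ne g'_T(x)$ if and only if the steps $v_t=(\phi_j(x_t)-\theta(x_t))_j$ are
winning. (ii) Suppose $\theta$ and all the $\phi_j$ have the same support, and $u$ is a word of
nonzero letters from it. Then $c_g(u)\ne c_{g'}(u)$ if and only if the coefficient differences
$v_t=(c_{\phi_j}(u_t)-c_\theta(u_t))_j$ are winning.
\end{lemma}
\begin{proof}
A $0$-loop used at $s$ or $z$ can be moved to the adjacent state of the run, so we may ignore
these loops. A run of $g$ then reads $t$ positions at some $q_j$ and the rest at $o$, with
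$t=T$ if $j\notin J$. Hence
\[
  g_T(x)=\sum_{t=1}^T\theta(x_t)+\min\{X_j(t): j\in J\text{ or }t=T\},\qquad
  g'_T(x)=\min\Bigl(g_T(x),\ \sum_{t=1}^T\theta(x_t)\Bigr).
\]
This proves (i). The same formulas hold with coefficients in place of values, which
proves~(ii).
\end{proof}

\subsection{The lower bounds in Theorem~\ref{thm:ackermann}}

Take a VAS with actions $w_1,\dots,w_m\in\Z^r$, start $y$ and target $y'$. Put $k=3r$,
$J=\{1,\dots,r\}$, and
\[
  \beta=(y+\mathbf 1,\ y-y'+\mathbf 1,\ y'-y+\mathbf 1),\qquad \delta(a)=(w_a,\ w_a,\ -w_a).
\]
The steps $\delta(u_1),\dots,\delta(u_T)$ are winning exactly when $u$ is a valid execution
from $y$ to $y'$. Let $K=\max_a\|w_a\|_\infty$. For $1\le a\le m$, give the exponent $a$ the
coefficient $K$ in $\theta$ and $K+\delta_j(a)$ in $\phi_j$. Give each polynomial the constant
term $0$.

Deleting the letter $0$ changes no coefficient of $g$ or $g'$. So by
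Lemma~\ref{lem:monitor}(ii), $\sepf(g,g')$ is the length of a shortest execution, and is
infinite if there is none. This proves hardness. A primitive recursive bound on the horizon
would decide reachability in primitive recursive time by exhaustive search, contradicting
Theorem~\ref{thm:vass}. \qed

\section{Proof of undecidability under closure (Theorem~\ref{thm:halting})}\label{app:halting}

A two-counter machine starts with both counters at zero. An instruction increments a counter,
or branches on whether a counter is zero and decrements it if it is not, or halts. Halting is
undecidable \citep{minsky1967}.

Two finite-valued tropical polynomials differ on an open set, so a simulation may use only
strict inequalities. That undecidability can survive this restriction is known for hybrid
automata \citep{henzinger2000}. We give a direct construction suited to monitors.

\paragraph{(1) A machine with strict tests.}
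We use six real registers $R=(\tau,\varepsilon,Z,B,C_1,C_2)$, initially zero, and a finite
directed graph of \emph{modes}. Each arc has a direction $w\in\{-1,0,1\}^6$, and traversing it
adds $\xi w$ to $R$ for a freely chosen $\xi\in[0,1]$. Each mode \emph{demands} that some of
the ten linear forms
\begin{equation}\label{eq:forms}
  \varepsilon\pm Z,\quad \varepsilon\pm(Z-\tau),\quad Z-3\varepsilon,\quad \tau-2B,\quad
  \pm(\tau-2C_1),\quad \pm(\tau-2C_2)
\end{equation}
be positive on arrival. Here $\tau$ is the unit of counting, $\varepsilon$ is a tolerance, $Z$
is scratch space, and $B$ bounds the accumulated error.

The first two modes demand nothing. The first arc adds $\xi$ to $\tau$. The second adds $\xi$
to $\varepsilon$ and enters the mode of the first instruction. Every instruction, including
the halting one, has a mode that demands $|Z|<\varepsilon$ and $2B<\tau$. Changing counter $i$
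by $\pm1$ takes four arcs, each with its own $\xi$.
\begin{center}
\begin{tabular}{@{}cll@{}}
\toprule
arc & effect & demand on arrival\\
\midrule
1 & add $\xi$ to $Z$ and to $B$ & $Z>3\varepsilon$\\
2 & subtract $\xi$ from $Z$ & $|Z|<\varepsilon$\\
3 & add $\xi$ to $Z$ and $\pm\xi$ to $C_i$ & $|Z-\tau|<\varepsilon$\\
4 & subtract $\xi$ from $Z$ & that of the next instruction\\
\bottomrule
\end{tabular}
\end{center}
A test of counter $i$ offers two arcs of direction $0$. One enters a mode demanding
$2C_i<\tau$, from which an arc of direction $0$ leads to the instruction for the zero branch.
The other enters a mode demanding $2C_i>\tau$, from which the decrement starts.

We claim that the halting mode is reachable if and only if the machine halts. Consider any
execution that meets all demands. We show by induction that it follows the machine, and that
at each instruction mode $|C_i-n_i\tau|\le B$, where $n_1,n_2$ are the true counter values.
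This holds initially. Arc~1 adds more than $2\varepsilon$ to $B$, while arc~3 has
$|\xi-\tau|<2\varepsilon$, so a change of counter preserves the inequality. At a test we have
$0\le B<\tau/2$. Thus $n_i=0$ forces $2C_i<\tau$ and $n_i\ge1$ forces $2C_i>\tau$, so the
correct branch is taken.

Conversely, suppose the machine halts within $N\ge1$ steps. Choose $\tau=1/N$ and
$\varepsilon=\tau/(10N)$, and use $\xi=4\varepsilon,4\varepsilon,\tau,\tau$ on the four arcs.
Then $B\le4N\varepsilon<\tau/2$, and every demand is met. All registers stay in $[0,1]$, so in
this execution every form in~\eqref{eq:forms} is at least $-3$ throughout.

\paragraph{(2) Removing the modes.}
We store the mode in four coordinates, by a variant of the encoding of \citet{hopcroft1979}.
Double the modes so that they record the parity of the number of arcs traversed, and number
them $1,\dots,M-1$. Put $\kappa(\mu)=(\mu,M-\mu,0,0)$ if mode $\mu$ records even parity, and
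$\kappa(\mu)=(0,0,\mu,M-\mu)$ otherwise. For any mode $\mu$ and any arc $\nu\to\nu'$,
\begin{equation}\label{eq:code}
  \kappa(\mu)-\kappa(\nu)+\kappa(\nu')\ge0\quad\Longrightarrow\quad\mu=\nu .
\end{equation}
Indeed, $\kappa(\nu')$ vanishes on the two coordinates that support $\kappa(\nu)$. On those
coordinates $\kappa(\nu)$ has sum $M$ and $\kappa(\mu)$ has sum at most $M$, so they must
agree there.

Encode a mode $\mu$ and registers $R$ by a point $X(\mu,R)\in\R^{15}$. The first four
coordinates are $\kappa(\mu)+\mathbf 1$. The next ten correspond to the forms $\ell$
in~\eqref{eq:forms}, and equal $\ell(R)$ if $\mu$ demands $\ell$ and $\ell(R)+4$ otherwise.
The last is $1$ if $\mu$ is halting and $0$ otherwise. As $\xi$ ranges over $[0,1]$, the change
in $X$ along an arc traces a segment, possibly a point, that has integer endpoints and does not
depend on $R$. Let $\mathcal S$ be the union of these segments. Let $\beta$ encode the initial
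configuration, and put $J=\{1,\dots,14\}$.

There is a winning sequence of steps from $\mathcal S$ if and only if the machine halts. If it
halts, the execution from (1) is winning, because forms that are not demanded give coordinates
at least $1$. Conversely, take a winning sequence and choose for each step an arc whose segment
contains it. The first four coordinates are positive integers throughout, so by
\eqref{eq:code} and induction these arcs form a walk from the initial mode. The next ten
coordinates then show that all demands are met, and the last shows that the walk ends in a
halting mode.

\paragraph{(3) One real input per step.}
List the segments as $[b_1,b_1'],\dots,[b_m,b_m']$. Choose $\omega\in\Z^{15}$ coordinatewise
below every point of $\mathcal S\cup\{0\}$. Define a continuous curve
$\delta\colon\R\to\R^{15}$ that vanishes on $[0,\infty)$, takes the values
\[
  \omega,\ b_1,\ b_1',\ \ \omega,\ b_2,\ b_2',\ \ \dots,\ \ \omega,\ b_m,\ b_m'
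\]
at $-1,-2,\dots,-3m$, is affine between consecutive integers, and is constant on
$(-\infty,-3m]$. Its image contains $\mathcal S$, and every point of its image lies
coordinatewise below some point of $\mathcal S\cup\{0\}$. Increasing steps and deleting zero
steps both preserve winning. So there is a winning sequence of steps
$\delta(x_1),\dots,\delta(x_T)$ if and only if the machine halts.

Let $K$ be an integer at least as large as the absolute value of every change of slope of every
coordinate $\delta_j$. Put
\[
  \theta(x)=K\sum_{i=0}^{3m}\min(0,x+i),\qquad \phi_j=\theta+\delta_j .
\]
These functions are concave and piecewise linear, and they vanish on $[0,\infty)$. They bend
only at integers and take integer values at integers. Each is therefore the minimum of its
affine pieces $c+\alpha x$, with $c,\alpha\in\Z$. Concavity gives $\alpha\ge0$, evaluation at
$0$ gives $c\ge0$, and the piece of slope $0$ has $c=0$. They are thus tropical polynomials of
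the kind required in Definition~\ref{def:monitor}.

The resulting monitors have $15+3=18$ states. By Lemma~\ref{lem:monitor}(i), they differ as
functions at some length if and only if the machine halts. Equality of functions at a given
length is decidable by linear programming, so a computable bound on the horizon would decide
halting. \qed

\section{Recurrences without closure at zero}\label{app:open}

\begin{lemma}\label{lem:mask}
Every recurrence $f$ of size $n$ can be turned into a formally $P$-closed recurrence
$\tilde f$ of size $O(n)$, constant-free if $f$ is, in such a way that
$\sepf(\tilde f,\tilde g)=\sepf(f,g)$ and $\sepv(\tilde f,\tilde g)=\sepv(f,g)$.
\end{lemma}
\begin{proof}
Add a variable $y_t$ to each block, give it exponent $1$ in every letter, and then add a
$0$-loop at every state. Lemma~\ref{lem:padded} gives $P$-closure, and
\[
  \tilde f_T(x,y)=\min_{S\subseteq\{1,\dots,T\}}\Bigl(\sum_{t\in S}y_t+f_{|S|}(x_S)\Bigr).
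\]
So $f_0,\dots,f_T$ determine $\tilde f_T$ at either level. Conversely, $f_T$ is formally the
part of $\tilde f_T$ in which every $y_t$ occurs. As a function, it is the limit of
$\tilde f_T-\sum_ty_t$ as all $y_t\to-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
The following problem is undecidable \citep{paz1971,blondel2003}: given finitely many rational
stochastic matrices $A_a$, a rational probability row vector $\lambda$, a $0/1$ column vector
$\eta$, and a rational $\gamma\ge0$, is there a product $A$ of the matrices with
$\lambda A\eta>\gamma$?

Let block $t$ consist of a scalar $\tau_t$, a row vector $\xi_t$, and one selector
$\sigma_{t,a}$ for each matrix. To a sequence $\mathbf a=(a_1,\dots,a_T)$ with $T\ge1$,
associate the system of coordinatewise strict inequalities
\begin{gather*}
  \tau_1>0,\qquad \xi_1<\tau_1\lambda,\qquad \xi_T\eta>\gamma\tau_T,\\
  \tau_t>\tau_{t-1},\qquad \xi_t<\xi_{t-1}A_{a_t}\qquad(2\le t\le T).
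\end{gather*}
Put $A=A_{a_2}\cdots A_{a_T}$. If the system is feasible, nonnegativity gives
$\gamma\tau_1\le\gamma\tau_T<\xi_T\eta\le\tau_1\lambda A\eta$, so $\lambda A\eta>\gamma$.
Conversely, if $\lambda A\eta>\gamma$, then $\tau_t=1+t\epsilon$,
$\xi_1=\lambda-\epsilon\mathbf 1$ and $\xi_t=\xi_{t-1}A_{a_t}-\epsilon\mathbf 1$ solve the
system for small $\epsilon>0$.

Clear denominators and write the system as $\ell>0$ for $\ell\in\mathcal L(\mathbf a)$. These
are integer linear forms of finitely many types, each involving one block or two consecutive
blocks. Let $K$ bound their coefficients in absolute value, and put
\begin{gather*}
  \Theta_{\mathbf a}=\sum_{t=1}^T\Bigl(\sigma_{t,a_t}+K\tau_t+K\sum_i\xi_{t,i}\Bigr),\\
  g_T=\min_{\mathbf a}\ \min_{\ell\in\mathcal L(\mathbf a)}(\Theta_{\mathbf a}+\ell),\qquad
  g'_T=\min\bigl(g_T,\ \min_{\mathbf a}\Theta_{\mathbf a}\bigr),
\end{gather*}
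with $g_0=g_0'=+\infty$. All exponents are nonnegative. Both families are computed by
constant-free recurrences, which guess $\mathbf a$ together with the position and type of at
most one inequality.

If $g'_T(x)<g_T(x)$, then a sequence $\mathbf a$ minimizing $\Theta_{\mathbf a}(x)$ has
$\ell(x)>0$ for all $\ell\in\mathcal L(\mathbf a)$. Conversely, given a solution of the system
for $\mathbf a$, set $\sigma_{t,a_t}=0$ and make all other selectors sufficiently large. Then
$g_T(x)>\Theta_{\mathbf a}(x)\ge g'_T(x)$. So $\sepv(g,g')$ is finite exactly when some product
exceeds the threshold. Lemma~\ref{lem:mask} makes both recurrences $P$-closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second row follows from Appendix~\ref{app:convexity} and Theorems~\ref{thm:ackermann}
and~\ref{thm:halting}. Every lower bound there uses padded recurrences, so it holds under both
closures.

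For the first row, Lemma~\ref{lem:mask} lets us ignore $P$-closure. Constant-free recurrences
compared formally are nondeterministic finite automata. The subset construction gives
deterministic automata with at most $2^n$ states each, and hence a separating word of length at
most $2^{n+1}$. Conversely, over a fixed alphabet there are regular expressions of size $O(n)$
whose shortest rejected word has length $2^{\Omega(n)}$ \citep{ellul2005}. The usual
translation into automata, with silent cycles contracted, gives recurrences of size $O(n)$,
which we compare with the recurrence that reads every word.

In the remaining three entries equivalence is undecidable, by Theorem~\ref{thm:hull}, by the
theorem of \citet{krob1994} for min-plus automata with integer weights, and by
Theorem~\ref{thm:halting}, respectively. Equality at any one length is decidable, so none of
these horizons has a computable bound.
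\end{proof}

\end{document}
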